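# Finite Dual Characterizations of Solvability of Inf-H-Convex Inequality Systems on Compact Sets

Claude

*Autonomous unpublished manuscript*

The solvability theorem of Rubinov, Glover and Jeyakumar for inf-$H$-convex systems is stated in terms of abstract $H$-convex hulls. For an arbitrary set $H$ of Lipschitz functions on a compact set $Z\subseteq\mathbb R^n$, we replace these hulls by finite derivations in which each step combines at most $n+1$ inequalities. Neither semilinearity nor a constraint qualification is needed. On a compact metric space, our cuts of at most $k$ inequalities, together with nonnegative combinations, suffice for all Lipschitz systems if and only if the space has no Lipschitz map onto $[0,1]^k$. We also describe the $H$-convex hull for concave quadratics of the form $a|x|^2+\ell\cdot x+c$ on a compact set, which answers a question of the same authors.

*Keywords:* Abstract convexity, solvability theorems, Farkas' lemma, cutting planes, Lipschitz maps, global optimization.

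*2020 Mathematics Subject Classification:* 52A01, 90C26, 90C46.

## 1. Introduction

A solvability theorem gives a dual condition for an inequality to follow from a system of inequalities. Rubinov, Glover and Jeyakumar [16, Theorems 4.1 and 4.3] gave such conditions for suprema of functions from a set $H$ and, when $H$ is semilinear, for infima of such suprema. Their conditions involve the $H$-convex hull, whose definition is itself a pointwise inequality with arbitrarily many functions. To use them one needs another description of this hull. Such descriptions were found in [16] for linear, affine and certain min-type functions. The quadratic case, which covers all lower semicontinuous (l.s.c.) systems on compact subsets of $\mathbb R^n$, was left open [16, Section 8, Question 3]. For later work on abstract convexity see [15], and for Farkas-type theorems see [6, 8, 9].

In this paper we supplement nonnegative combinations by one rule. From $a_1\le0,\dots,a_k\le0$ we infer the *cut*
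$$a_1+\dots+a_k+\inf_Z\,(|a_1|+\dots+|a_k|)\le 0 .$$
For Lipschitz functions on a compact set $Z\subseteq\mathbb R^n$, we show that $k=n+1$ suffices to refute every inconsistent system in finitely many steps. This number depends neither on the number of constraints nor on the dimension of the span of $H$. It is optimal when $Z$ has interior points.

The resulting solvability theorem, Theorem 4.2, contains no abstract hull and no closure, and assumes no algebraic structure on $H$. It also covers unattained infima, for which [16, Theorem 4.3] fails as stated (Example 3.4). Unlike [16], it assumes that $Z$ is compact and that $H$ consists of bounded l.s.c. functions satisfying a dimension condition. The constant in a cut is an infimum over $Z$, so we make no claim of computational efficiency.

The closest earlier work concerns cutting planes. Our rule is a relative of Chvátal–Gomory rounding [7] and of the cuts of Tuy [17] and Balas [2]. Bienstock, Chen and Muñoz [3], following Averkov [1], proved that iterated cuts converge to the convex hull of the intersection of a polytope with a closed set. We borrow their idea that an extreme point of the limiting relaxation can be cut off unless it lies in that set. For $m$ constraint functions this theory operates in $\mathbb R^m$, where an intersection cut is built on $m$ inequalities and the convergent procedure of [3] uses the whole current relaxation. Similarly, F. Glover's surrogate dual [11] is exact with $m$ aggregated constraints [13, Theorem 2]. Steps with boundedly many premises have been studied for integer and Boolean problems [4, 10]. Testing generalized convexity at regular boundary points is familiar from [5]. What is new here, to our knowledge, is the bound on the number of premises by the dimension of the domain, and its exact converse.

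Sections 2 and 3 contain definitions and examples. Section 4 proves the solvability theorems, and Section 5 describes $H$-convex hulls. Section 6 treats sharpness, the number of rounds of cuts, and l.s.c. systems. Section 7 gives an application to global optimization, and Section 8 lists open questions.

## 2. H-convex Functions, Cuts and Thin Sets

Let $H$ be a set of bounded real functions on a nonempty set $Z$. Inequalities between functions are meant pointwise on $Z$, and $k$ is a positive integer. In Euclidean space, $|\cdot|$ is the norm, $\iota_j$ is the $j$th unit vector, and $\pi_E$ is the orthogonal projection onto a subspace $E$.

**Definition 2.1** ([16])**.** The *support set* of a function $p$ is $\mathrm s(p)=\{h\in H:h\le p\}$. The function $p$ is *$H$-convex* if $p=\sup\mathrm s(p)$. A pointwise infimum of $H$-convex functions is *inf-$H$-convex*. The *$H$-convex hull* of $U\subseteq H$ is $\mathrm{co}_H^ZU=\mathrm s(\sup U)$.

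We write $S(U)=\{z\in Z:(\forall u\in U)\ u(z)\le0\}$ and call $U$ *inconsistent* if $S(U)=\emptyset$.

**Definition 2.2.** The *cut* of bounded functions $a_1,\dots,a_r$ is
$$\mathrm{cut}(a_1,\dots,a_r)=\sum_j a_j+\inf_Z\sum_j|a_j| .$$
We denote by $\mathrm{cone}_kU$ the smallest set that contains $U$ and the constant $-1$, and is closed under nonnegative linear combinations and under cuts of at most $k$ members.

Each member of $\mathrm{cone}_kU$ arises in finitely many steps, and is a nonnegative combination of members of $U$ plus a constant. If all $a_j(z)\le0$, then $\sum_ja_j(z)=-\sum_j|a_j(z)|$, so the cut is nonpositive at $z$. Hence
$$a\in\mathrm{cone}_kU,\quad z\in S(U)\quad\Longrightarrow\quad a(z)\le0. \tag{2.1}$$

**Definition 2.3.** A compact metric space is *$k$-thin* if it has no Lipschitz map onto $[0,1]^k$. The set $H$ is *$k$-thin* if the closure of $(h_1,\dots,h_m)(Z)$ in $\mathbb R^m$ is $k$-thin for every finite family $h_1,\dots,h_m\in H$.

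Lipschitz images of $k$-thin spaces are $k$-thin. In particular, if $H$ is $k$-thin, so is the linear span of $H\cup\{1\}$.

Moreover, no *subset* of a $k$-thin space has a Lipschitz map onto $[0,1]^j$ with $j\ge k$. Otherwise we could keep $k$ coordinates of this map, extend them to Lipschitz functions on the whole space, and truncate them to $[0,1]$.

## 3. Examples

**Example 3.1.** A compact metric space whose $k$-dimensional Hausdorff measure is zero is $k$-thin. Hence every set of Lipschitz functions on a compact set $Z\subseteq\mathbb R^n$ is $(n+1)$-thin. This includes the quadratic class
$$Q=\{x\mapsto a|x|^2+\ell\cdot x+c:\ a\le0,\ \ell\in\mathbb R^n,\ c\in\mathbb R\}.$$
It also includes the min-type classes of [16, Examples 3.5–3.8 and 3.11], which are not semilinear in general. A set of $\gamma$-Hölder functions on $Z$ is $k$-thin for $k>n/\gamma$.

**Example 3.2.** If each member of $H$ takes finitely many values, then $H$ is $1$-thin, whatever the dimension of $Z$. This applies to the two-valued functions that generate quasiconvex functions in [16, Example 3.12].

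**Example 3.3.** On $Z=[0,1]^n$ the functions $\rho^2-|x-y|^2$, $y\in Z$, with $\rho>0$ fixed, form an inconsistent system. Every inconsistent subsystem has at least $(2\rho)^{-n}$ members. Thus the total number of inequalities in a refutation cannot be bounded in terms of $n$.

On the noncompact set $(0,1]$, the system $\{x-1/\nu:\nu\ge1\}$ is inconsistent, but its finite subsystems are consistent. So it has no finite refutation.

**Example 3.4.** Let $Z=[-1,1]$, let $H$ be the affine functions, and put $f(x)=x$ and $g(x)=\inf_{\nu\ge1}|x|/\nu=0$. Then $g\le0$ does not imply $f\ge0$. Nevertheless, for each $\nu$,
$$0=x+(-x)\in\mathrm s(f)+\mathrm{cone}\ \mathrm s(|\cdot|/\nu).$$
So condition (ii) of [16, Theorem 4.3] holds while its condition (i) fails. This is the reason for the tolerances $1/\nu$ in Theorem 4.2.

## 4. General Solvability Theorems

**Theorem 4.1.** *Let $Z$ be a compact topological space, let $H$ be a $k$-thin set of bounded l.s.c. functions on $Z$, and let $U\subseteq H$.*

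(a) *The system $U$ is inconsistent if and only if $\mathrm{cone}_kU$ contains a function with positive infimum.*

(b) *A continuous $h\in H$ is nonpositive on $S(U)$ if and only if, for each $\varepsilon>0$, there is $a\in\mathrm{cone}_k(U\cup\{h-\max_Zh\})$ with $h\le a+\varepsilon$.*

For a conic set $H$ and nonempty $U$, the hull $\mathrm{co}_H^Z\,\mathrm{cone}\,U$ in [16, Theorem 4.1] consists of the members of $H$ that are nonpositive on $S(U)$. Part (b) therefore describes its continuous members.

Now let $I$ be any index set, and let
$$f=\inf_{\alpha\in\Delta}p_\alpha,\qquad g_i=\inf_{\beta\in\Delta_i}p_{i,\beta}\quad(i\in I),$$
where all $p_\alpha$ and $p_{i,\beta}$ are $H$-convex. A *selection* chooses $\beta_{i\nu}\in\Delta_i$ for every $i\in I$ and every integer $\nu\ge1$.

**Theorem 4.2.** *Let $Z$ be compact and let $H$ be a $k$-thin set of bounded l.s.c. functions on $Z$. The following are equivalent:*

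(i) $z\in Z,\ (\forall i\in I)\ g_i(z)\le0\ \Longrightarrow\ f(z)\ge0$.

(ii) *For each $\alpha\in\Delta$, each $\varepsilon>0$ and each selection, the set*
$$\mathrm{cone}_k\Big(\big(\mathrm s(p_\alpha)+\varepsilon\big)\cup\bigcup_{i,\nu}\big(\mathrm s(p_{i,\beta_{i\nu}})-1/\nu\big)\Big)$$
*contains a function with positive infimum.*

*If the infima defining the $g_i$ are attained at every point, one may use selections $(\beta_i)\in\prod_i\Delta_i$ and omit the terms $1/\nu$.*

*In particular, the equivalence holds with $k=n+1$ for every set $H$ of Lipschitz functions on a compact set $Z\subseteq\mathbb R^n$.*

The proofs rest on two lemmas. Geometrically, the first concerns a compact set that misses an exposed point of a convex set but meets a family of nearby tangent lines. It shows that such a set maps onto a cube.

**Lemma 4.3.** *Let $j\ge1$. Let $\varphi$ be a finite convex function on an open ball about $0\in\mathbb R^j$, differentiable at $0$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Let $Y\subseteq\mathbb R\times\mathbb R^j$ be compact with $0\notin Y$. Suppose that, for every point $\xi$ of differentiability of $\varphi$ and every $q\in[0,1]^{j-1}$, there are $(t,x)\in Y$ and $r\in\mathbb R$ such that*
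$$t+\xi\cdot x=\varphi(\xi),\qquad x=\nabla\varphi(\xi)+r(1,q). \tag{4.1}$$
*Then a subset of $Y$ has a Lipschitz map onto $[0,1]^j$.*

**Proof.** Choose $\rho,R>0$ with $|t|+|x|\ge2\rho$ and $|x|\le R$ on $Y$, and put $\eta=\rho/(4\sqrt j)$. Take a closed ball $B$ about $0$, of radius at most $1$, on which all subgradients of $\varphi$ have norm at most $\eta$ and $|\varphi(\xi)|+R|\xi|\le\rho$.

If (4.1) holds with $\xi\in B$, then $|t|\le\rho$, and so $|x|\ge\rho$. Thus $|r|\sqrt j\ge\rho-\eta$, which gives
$$|r|\ge3\eta,\qquad|x_1|\ge2\eta. \tag{4.2}$$

Let $D$ be the set of points of $B$ at which $\varphi$ is differentiable. It is a Borel set of full measure in $B$, and $\nabla\varphi$ is bounded and continuous on it. The sets
$$G_N=\{\xi\in D:(\forall\tilde\xi\in D)\ |\nabla\varphi(\tilde\xi)-\nabla\varphi(\xi)|\le N|\tilde\xi-\xi|\},\qquad N=1,2,\dots,$$
are closed in $D$. Alexandrov's theorem states that the gradient of a finite convex function is almost everywhere differentiable relative to its domain [14, Theorem 13.51]. Hence the sets $G_N$ cover almost all of $B$, and one of them has positive measure. By Fubini's theorem there are $\xi'\in\mathbb R^{j-1}$ and a compact set $T\subseteq\mathbb R$ of positive measure such that $T\times\{\xi'\}\subseteq G_N$.

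Take $\xi=(\tau,\xi')$ and $\tilde\xi=(\tilde\tau,\xi')$ with $\tau,\tilde\tau\in T$. Let $(t,x,r,q)$ and $(\tilde t,\tilde x,\tilde r,\tilde q)$ be corresponding solutions of (4.1), and put $d=|t-\tilde t|+|x-\tilde x|$. The first equation in (4.1) gives
$$\varphi(\xi)-\varphi(\tilde\xi)=(t-\tilde t)+(\tau-\tilde\tau)x_1+\tilde\xi\cdot(x-\tilde x).$$
The left side has modulus at most $\eta|\tau-\tilde\tau|$. By (4.2), therefore, $\eta|\tau-\tilde\tau|\le d$. The second equation in (4.1) now gives
$$|r(1,q)-\tilde r(1,\tilde q)|\le(1+N/\eta)\,d .$$
Since $r(q-\tilde q)=(rq-\tilde r\tilde q)-(r-\tilde r)\tilde q$, we obtain
$$3\eta|q-\tilde q|\le(1+\sqrt j)(1+N/\eta)\,d .$$

Thus $(t,x)\mapsto(\tau,q)$ is a well-defined Lipschitz map from a subset of $Y$ onto $T\times[0,1]^{j-1}$. Finally, the Lipschitz function
$$\tau\mapsto\operatorname{meas}(T\cap(-\infty,\tau])/\operatorname{meas}T$$
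is constant on each gap of $T$, so it maps $T$ onto $[0,1]$. □

**Lemma 4.4.** *Let $u:Z\to\mathbb R^m$ be bounded, and suppose that $Y=\mathrm{cl}\,u(Z)$ is $k$-thin. Let $A$ be a convex cone of bounded functions that contains $0$ and $-1$ and is closed under cuts of at most $k$ members. Suppose that*
$$\sigma(\lambda)=\inf\{c:\lambda\cdot u-c\in A\}$$
*is finite on $\mathbb R^m_+$. Then $\sigma$ is sublinear, and $\nabla\sigma(\lambda)\in Y$ at every point $\lambda\in\mathrm{int}\,\mathbb R^m_+$ of differentiability.*

**Proof.** Sublinearity holds because $A$ is a convex cone. Since $-1\in A$, we have $\lambda\cdot u-c\in A$ for all $c>\sigma(\lambda)$. We prove the following assertion by induction on the dimension $d$ of a subspace $E$. The case $E=\mathbb R^m$ is the lemma.

*If $\lambda\in E\cap\mathrm{int}\,\mathbb R^m_+$ and $\sigma|_E$ is differentiable at $\lambda$ with gradient $v\in E$, then $v\in\pi_EY$.*

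Suppose that $v\notin\pi_EY$. By homogeneity, $\sigma(\lambda)=\lambda\cdot v$, and we may assume $|\lambda|=1$.

*The case $d\le k$.* Choose $e_1,\dots,e_d$ with sum zero that span the orthogonal complement of $\lambda$ in $E$. For $d=1$ this means $e_1=0$. Since $Y$ is compact,
$$\delta=\inf_Z\max\{|\lambda\cdot(u-v)|,\ |e_1\cdot(u-v)|,\dots,|e_d\cdot(u-v)|\}>0 .$$
For small $t\in(0,1)$ put
$$b_i=(\lambda+te_i)\cdot(u-v),\qquad a_i=(\lambda+te_i)\cdot u-\sigma(\lambda+te_i)-t^2\in A .$$
By differentiability, $a_i-b_i$ is a constant of size $o(t)$. The mean of the $b_i$ is $\lambda\cdot(u-v)$. Hence both $|\lambda\cdot(u-v)|$ and $t|e_i\cdot(u-v)|$ are at most $2\sum_l|b_l|$, and so $\sum_l|b_l|\ge t\delta/2$ on $Z$. It follows that $A$ contains
$$\tfrac1d\,\mathrm{cut}(a_1,\dots,a_d)=\lambda\cdot u-\sigma(\lambda)+c_t,\qquad c_t\ge\frac{t\delta}{2d}+o(t).$$
For small $t$ the constant $c_t$ is positive. This contradicts the definition of $\sigma(\lambda)$.

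*The case $d=j+1>k$.* Choose orthonormal coordinates $E=\mathbb R\times\mathbb R^j$ with $\lambda=(1,0)$. For $\xi$ near $0$ put
$$\varphi(\xi)=\sigma(1,\xi)-(1,\xi)\cdot v,\qquad Y'=\pi_EY-v .$$
Then $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $0\notin Y'$. If $\varphi$ is differentiable at $\xi$, homogeneity shows that $\sigma|_E$ is differentiable at $(1,\xi)$ with gradient $v+w$, where
$$w=\big(\varphi(\xi)-\xi\cdot\nabla\varphi(\xi),\ \nabla\varphi(\xi)\big).$$

Let $q\in[0,1]^{j-1}$ and $\theta=(1,q)$. The hyperplane $F$ of $E$ orthogonal to $(-\xi\cdot\theta,\theta)$ contains $(1,\xi)$. By the induction hypothesis, $\pi_F(v+w)\in\pi_FY$. Thus $Y'$ contains a point $w+r(-\xi\cdot\theta,\theta)$, and this point satisfies (4.1).

By Lemma 4.3, a subset of $Y'$ has a Lipschitz map onto $[0,1]^j$. This is impossible, since $Y'$ is $k$-thin and $j\ge k$. □

**Proof of Theorem 4.1.** In both parts, sufficiency follows from (2.1).

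For necessity in (b), fix $\varepsilon>0$. The closed sets $\{h\ge\varepsilon\}$ and $\{u\le\eta\}$, for $u\in U$ and $\eta>0$, have empty intersection. By compactness there are $\eta>0$ and $u_2,\dots,u_m\in U$ (possibly none) such that $h(z)\ge\varepsilon$ implies $u_j(z)>\eta$ for some $j$. Put $u=(h,u_2,\dots,u_m)$ and $Y=\mathrm{cl}\,u(Z)$. Then
$$y\in Y,\quad y_2,\dots,y_m\le0\quad\Longrightarrow\quad y_1\le\varepsilon. \tag{4.3}$$

Let $A=\mathrm{cone}_k(U\cup\{h-\max_Zh\})$. If some member of $A$ has positive infimum, a multiple of it majorizes $h$, and we are done. Otherwise the function $\sigma$ of Lemma 4.4 satisfies
$$\inf_Z\lambda\cdot u\le\sigma(\lambda)\le\lambda_1\max_Zh\qquad(\lambda\in\mathbb R^m_+).$$

Let $\lambda$ be an interior point of differentiability. By Lemma 4.4, $y=\nabla\sigma(\lambda)$ lies in $Y$. Sublinearity gives $y_j\le\sigma(\iota_j)\le0$ for $j\ge2$. Hence, by (4.3),
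$$\sigma(\lambda)=\lambda\cdot y\le\lambda_1\varepsilon .$$
Such points $\lambda$ are dense. Choose one so close to $\iota_1$ that $\lambda_1<2$ and $|\lambda\cdot u-h|\le\varepsilon$ on $Z$. Then $a=\lambda\cdot u-2\varepsilon$ lies in $A$, and $h\le a+3\varepsilon$. This proves (b).

For necessity in (a), adjoin the constant $1$ to $H$ and apply (b) with $h=1$ and $\varepsilon=1/2$. □

**Proof of Theorem 4.2.** We have $f(z)<0$ exactly when $p_\alpha(z)+\varepsilon\le0$ for some $\alpha$ and some $\varepsilon>0$. We have $g_i(z)\le0$ exactly when, for each $\nu$, some $\beta_{i\nu}$ satisfies $p_{i,\beta_{i\nu}}(z)\le1/\nu$. If the infimum is attained, this is also equivalent to $p_{i,\beta_i}(z)\le0$ for some $\beta_i$.

Each $H$-convex function is the supremum of its support set. So (i) holds if and only if every system generating a cone in (ii) is inconsistent. Apply Theorem 4.1(a) to the $k$-thin set $H+\mathbb R$. The last assertion follows from Example 3.1. □

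## 5. Characterizations of the H-Convex Hull

We turn to hulls of sets that need not be cones. In this section $H$ is convex and $H+\mathbb R=H$. A set $A\subseteq H$ is *downward* if it contains every $h\in H$ that is majorized on $Z$ by a member of $A$.

The *raised mean* of $a_1,\dots,a_r\in H$, whose arithmetic mean is $\bar a$, is
$$\bar a+\inf_Z\big(\max_ja_j-\bar a\big).$$
It belongs to $H$ and does not exceed $\max_ja_j$. Let $\mathrm{co}_rU$ be the smallest convex downward subset of $H$ that contains $U$ and is closed under raised means of at most $r$ members. Again, each member arises in finitely many steps.

**Theorem 5.1.** *Let $Z$ be compact, and let $H$ be a convex $k$-thin set of continuous functions with $H+\mathbb R=H$. For every nonempty $U\subseteq H$,*
$$\mathrm{co}_H^ZU=\{h\in H:(\forall\varepsilon>0)\ h-\varepsilon\in\mathrm{co}_{k+1}U\}. \tag{5.1}$$

For a nonempty convex downward set $A\subseteq H$ we use the function
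$$\sigma_A(h)=\inf\{c:h-c\in A\}.$$
It never equals $+\infty$, and it is nonpositive on $A$. Also $h-c\in A$ for $c>\sigma_A(h)$, and $\sigma_A(h)\le\sigma_A(h')+\sup_Z(h-h')$. So, unless $A=H$, the function $\sigma_A$ is finite, convex, increasing and continuous for the uniform norm on $Z$. It satisfies $\sigma_A(h+c)=\sigma_A(h)+c$.

We also need a separation lemma.

**Lemma 5.2.** *Let $Y\subseteq\mathbb R^m$ be nonempty, compact and $k$-thin, and let $v\notin Y$. Then $\pi_Fv\notin\pi_FY$ for some subspace $F$ of dimension at most $k$.*

**Proof.** We may assume $v=0$. Take $F$ of least dimension $j+1$ with $0\notin\pi_FY$. Every line through $0$ in $F$ meets $\pi_FY$, since otherwise its orthogonal complement in $F$ would contradict minimality.

Identify $F$ with $\mathbb R\times\mathbb R^j$, and consider the points $r(1,q)\in\pi_FY$ with $q\in[0,1]^j$. For these points $|r|$ is bounded away from zero. Hence $r(1,q)\mapsto q$ is a Lipschitz map onto $[0,1]^j$, and so $j<k$. □

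**Proof of Theorem 5.1.** Put $A=\mathrm{co}_{k+1}U$. No member of $A$ exceeds $\sup U$, which gives the inclusion $\supseteq$. For the converse we may assume $A\ne H$. We must show that $\sigma_A(h)\le0$ whenever $h\le\sup U$.

Fix $\varepsilon>0$. By compactness there are $u_1,\dots,u_m\in U$ such that the functions $w_j=u_j-h$ satisfy $\max_jw_j\ge-\varepsilon$. Put $w=(w_1,\dots,w_m)$ and
$$\varphi(\lambda)=\sigma_A(h+\lambda\cdot w),\qquad\lambda\in\mathbb R^m_+,\quad \sum_j\lambda_j\le1 .$$
Let $\lambda$ be an interior point of differentiability, and let $v=\nabla\varphi(\lambda)$. We claim that $v\in w(Z)$.

Otherwise take $F$ from Lemma 5.2, and vectors $e_0,\dots,e_k$ that span $F$ and have sum zero. Then $\delta=\min_Z\max_ie_i\cdot(w-v)>0$. Put $b=h+\lambda\cdot w-\varphi(\lambda)$. For small $t>0$, the set $A$ contains the functions
$$h+(\lambda+te_i)\cdot w-\varphi(\lambda+te_i)-t^2=b+te_i\cdot(w-v)+o(t),$$
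where the terms $o(t)$ are constants. Their raised mean is $b+c_t$ with $c_t\ge t\delta+o(t)>0$. This contradicts $\sigma_A(b)=0$ and proves the claim.

Consequently $v_j\ge-\varepsilon$ for some $j$. By convexity,
$$0\ge\varphi(\iota_j)\ge\varphi(\lambda)+v_j-\lambda\cdot v .$$
Thus $\varphi(\lambda)\le\varepsilon+|\lambda|\max_Z|w|$. Letting $\lambda\to0$ through points of differentiability gives $\sigma_A(h)\le\varepsilon$. □

For the quadratic class $Q$, raised means can be replaced by a rule that involves no infimum and does not depend on $Z$. Let $T\subseteq\mathbb R^n$ be an $n$-simplex with barycentric coordinate functions $b_0,\dots,b_n$, circumcentre $x_T$ and circumradius $R$. Put $q_T(x)=R^2-|x-x_T|^2$. A set $A\subseteq Q$ obeys the *circumsphere rule* if, for all such $T$, all $h\in Q$ and all $t>0$,
$$h+tq_T,\ h-tb_0,\ \dots,\ h-tb_n\in A\quad\Longrightarrow\quad h\in A .$$
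The next theorem answers Question 3 of [16].

**Theorem 5.3.** *Let $Z\subseteq\mathbb R^n$ be compact and let $\emptyset\ne U\subseteq Q$. Let $A$ be the smallest convex downward subset of $Q$ that contains $U$ and obeys the circumsphere rule. Then*
$$\mathrm{co}_Q^ZU=\{h\in Q:(\forall\varepsilon>0)\ h-\varepsilon\in A\}.$$

**Proof.** On $T$ we have $q_T\ge0$, and outside $T$ some $b_j$ is negative. Hence the rule preserves the property of not exceeding $\sup U$. This gives the inclusion $\supseteq$.

For the converse, assume $A\ne Q$ and regard $Q$ as a half-space in $\mathbb R^{n+2}$. Let $h_0$ be an interior point at which $\sigma_A$ is differentiable, and let $\mu$ be the derivative, a linear functional on the span of $Q$. Then $\mu(1)=1$, and $\mu(u)\le0$ whenever $u\in Q$ is nonpositive on $Z$.

Put $z=(\mu(x_1),\dots,\mu(x_n))$, so that $\mu(b)=b(z)$ for affine $b$. Put $\kappa=\mu(|x-z|^2)$. The choice $u=\mathrm{dist}(z,Z)^2-|x-z|^2$ shows that $\kappa\ge\mathrm{dist}(z,Z)^2$.

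Suppose that $\kappa>0$. Take a regular simplex $T$ with centre $z$ and $R^2<\kappa$. Then $\mu(q_T)=R^2-\kappa$ and $\mu(-b_j)=-1/(n+1)$. Choose $\eta$ with
$$0<\eta<\min\{\kappa-R^2,\ 1/(n+1)\},$$
and put $h_t=h_0-\sigma_A(h_0)+t\eta$. For $u\in\{q_T,-b_0,\dots,-b_n\}$ and small $t>0$,
$$\sigma_A(h_t+tu)=t(\eta+\mu(u))+o(t)<0,$$
so $h_t+tu\in A$. The rule gives $h_t\in A$, although $\sigma_A(h_t)=t\eta>0$. This is a contradiction.

Hence $\kappa=0$, so $z\in Z$ and $\mu$ is evaluation at $z$. For every $u\in U$, convexity gives
$$0\ge\sigma_A(u)\ge\sigma_A(h_0)+u(z)-h_0(z).$$
If $h\le\sup U$, it follows that $\sigma_A(h_0)\le h_0(z)-h(z)\le\max_Z(h_0-h)$. Letting $h_0\to h$ through points of differentiability gives $\sigma_A(h)\le0$. □

## 6. Solvability Theorems in Special Cases

### 6.1. Lipschitz systems on metric spaces

For Lipschitz systems, the numbers of premises in Sections 4 and 5 are exact.

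**Theorem 6.1.** *For a compact metric space $Z$ the following are equivalent:*

(i) *$Z$ has no Lipschitz map onto $[0,1]^k$.*

(ii) *For every finite inconsistent system $U$ of Lipschitz functions, $\mathrm{cone}_kU$ contains a function with positive infimum.*

(iii) *Formula (5.1) holds for every linear space $H$ of Lipschitz functions containing the constants and every nonempty $U\subseteq H$.*

The lower bounds come from the following lemma.

**Lemma 6.2.** *Let $H$ be a convex cone containing the constants, and let $\mu$ be a positive linear functional on its span with $\mu(1)=1$. Suppose that, for any $w_1,\dots,w_k$ in the span, some $z\in Z$ satisfies $w_j(z)=\mu(w_j)$ for all $j$. Suppose also that $A=\{h\in H:\mu(h)\le0\}$ contains an inconsistent system $U$. Then $\mathrm{cone}_kU$ contains no function with positive infimum, and (5.1) fails for the set $A$.*

**Proof.** Given at most $k$ members $a_j$ of $A$, choose $z$ with $a_j(z)=\mu(a_j)\le0$. Then $\inf_Z\sum_j|a_j|\le-\sum_j\mu(a_j)$, so their cut lies in $A$. Hence $\mathrm{cone}_kU\subseteq A$. By positivity of $\mu$, no member of $A$ has positive infimum.

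Given $a_0,\dots,a_r\in A$ with $r\le k$, apply the hypothesis to the differences $a_j-a_0$. At the resulting point, $\max_ja_j-\bar a$ equals $\max_j\mu(a_j)-\mu(\bar a)$. So the raised mean lies in $A$. Since $A$ is convex and downward, $\mathrm{co}_{k+1}A=A$.

However, $A$ contains all positive multiples of members of $U$, so $\sup A\equiv+\infty$. Thus $1\in\mathrm{co}_H^ZA$, whereas $1/2\notin A$. □

**Proof of Theorem 6.1.** Theorems 4.1 and 5.1 show that (i) implies (ii) and (iii).

If (i) fails, composition with spherical coordinates gives a Lipschitz map $\Phi$ from $Z$ onto the unit sphere of $\mathbb R^{k+1}$. Put
$$H=\{\ell\cdot\Phi+c\},\qquad\mu(\ell\cdot\Phi+c)=c,\qquad U=\Big\{\Phi_1,\dots,\Phi_{k+1},-\sum_j\Phi_j\Big\}.$$
The functional $\mu$ is positive, because $c$ is the mean of the values over two antipodal points. Any $k$ linear forms on $\mathbb R^{k+1}$ vanish together at some unit vector. The system $U$ is inconsistent, because $\Phi$ never vanishes. By Lemma 6.2, both (ii) and (iii) fail. □

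Keleti, Máthé and Zindulka [12, Theorem 1.1] proved that a compact metric space of Hausdorff dimension greater than $k$ has a Lipschitz map onto $[0,1]^k$. Hence, if the Hausdorff dimension $d$ of $Z$ is finite and not an integer, the least $k$ in Theorem 6.1 is $\lfloor d\rfloor+1$. For a compact subset of $\mathbb R^n$ with interior points, it is $n+1$.

Taking for $\Phi$ a Peano curve onto the sphere shows that no $k$ works for all continuous systems on $[0,1]$. Thus thinness cannot be omitted from Theorem 4.1.

**Example 6.3.** The numbers $n+1$ for cuts and $n+2$ for raised means are already necessary for $Q$, whenever $Z$ has interior points. After a translation, $Z$ contains a ball $\{|x|\le\rho\}$. Let $\mu$ be the mean over its boundary sphere, so that
$$\mu(a|x|^2+\ell\cdot x+c)=a\rho^2+c .$$
It vanishes on the inconsistent system $\{\pm x_1,\dots,\pm x_n,\ \rho^2-|x|^2\}$.

Any $n$ equations $a_jt+\ell_j\cdot x=a_j\rho^2$ hold along some line through the point $(x,t)=(0,\rho^2)$. This line meets the paraboloid $t=|x|^2$ at a point with $|x|\le\rho$. For a vertical line this is clear. Otherwise write the line as $(r\theta,\rho^2+br)$ with $|\theta|=1$, and note that the real roots of $r^2-br-\rho^2$ have product $-\rho^2$. So Lemma 6.2 applies with $k=n$.

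### 6.2. Lipschitz systems on a cube

With one extra premise, the number of rounds of cuts is polynomial for fixed $n$.

**Theorem 6.4.** *Let $Z\subseteq[0,1]^n$, $L\ge1$ and $0<\varepsilon\le1$. Let $u_1,\dots,u_m:Z\to[-1,1]$ be $L$-Lipschitz for the maximum norm, with $\max_ju_j\ge\varepsilon$ on $Z$. Let $A_0$ be the convex cone generated by the $u_j$ and the nonpositive functions $-1-u_j$. Let $A_{N+1}$ be the convex cone generated by $A_N$ and the cuts of at most $n+2$ members of $A_N$. Then $1\in A_N$ for some*
$$N\le C_nL^{2n}(m/\varepsilon)^{2n+2},$$
*where $C_n$ depends only on $n$.*

**Proof.** Put $u=(u_1,\dots,u_m)$, $K=[-1,0]^m$, $\kappa=n+2$, and
$$\delta=\frac{\varepsilon^{n+1}}{8^{n+1}L^nm^{n+1/2}},\qquad\eta=\frac{\delta^2}{2\sqrt m\,\kappa^4}.$$
The cone $A_0$ contains $-1$, and it contains $e\cdot u-\max_{y\in K}e\cdot y$ for every $e\in\mathbb R^m$.

*Step 1.* We show that, if $\mathrm{dist}(v,K)<\varepsilon/2$, there are $e_1,\dots,e_{n+1}$ of norm at most $1$ with
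$$\max_i|e_i\cdot(u-v)|\ge\delta\quad\text{on }Z. \tag{6.1}$$

Choose the $e_i$ independently and uniformly in $[-m^{-1/2},m^{-1/2}]^m$. For each $z$, some coordinate of $u(z)-v$ is at least $\varepsilon/2$. Conditioning on the other coordinates of each $e_i$ shows that the event $\max_i|e_i\cdot(u(z)-v)|\le2\delta$ has probability at most $(4\delta\sqrt m/\varepsilon)^{n+1}$.

A grid divides $Z$ into at most $(2L\sqrt m/\delta)^n$ pieces whose images under $u$ have diameter at most $\delta$. Pick one point in each piece. The product of the last two bounds is $1/2$, so some choice of the $e_i$ avoids the event at all the picked points. This choice satisfies (6.1).

*Step 2.* Let $P(N,r)$ be the statement that $\lambda\cdot u-r\in A_N$ for all unit vectors $\lambda$. Then $P(0,\sqrt m)$ holds. We show that $P(N,r)$ implies $P(N+1,r-\eta)$ for $0\le r\le\sqrt m$.

Fix a unit vector $\lambda$ and put $v=r\lambda$. Since $|\lambda+d|\le1+\lambda\cdot d+|d|^2/2$, the statement $P(N,r)$ gives
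$$(\lambda+d)\cdot(u-v)-\sqrt m\,|d|^2/2\in A_N\qquad(d\in\mathbb R^m). \tag{6.2}$$

Suppose first that $\mathrm{dist}(v,K)\ge\varepsilon/2$. Separation gives a unit vector $e$ with $e\cdot(u-v)+\varepsilon/2\in A_0$. Put $t=\varepsilon/(2\sqrt m)$, and add $t$ times this function to (6.2) with $d=-te$. The result is $\lambda\cdot u-r+\varepsilon^2/(8\sqrt m)$, and $\varepsilon^2/(8\sqrt m)\ge\eta$.

Otherwise take the vectors of Step 1 and put $e_0=-\sum_{i\ge1}e_i$. By (6.2), for $t>0$ the $\kappa$ functions
$$a_i=(\lambda+te_i)\cdot(u-v)-\sqrt m\,t^2\kappa^2/2$$
lie in $A_N$. By (6.1), $\sum_i|a_i|\ge\max_i|a_i-\bar a|\ge t\delta$. Their cut, divided by $\kappa$, is therefore $\lambda\cdot u-r+c$ with
$$c\ge t\delta/\kappa-\sqrt m\,t^2\kappa^2/2 .$$
For $t=\delta/(\sqrt m\,\kappa^3)$ this bound equals $\eta$. In both cases $\lambda\cdot u-r+\eta\in A_{N+1}$, as required.

It follows that $P(N,r)$ holds with $r<0$ for some $N\le1+2m\kappa^4/\delta^2$. Adding the functions for $\lambda$ and $-\lambda$ gives the positive constant $-2r\in A_N$. □

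### 6.3. Lower semicontinuous systems

**Corollary 6.5.** *Let $Z\subseteq\mathbb R^n$ be compact, and let $f,g_i:Z\to\mathbb R\cup\{+\infty\}$ $(i\in I)$ be l.s.c. Take support sets in $Q$, and put $U_\varepsilon=(\mathrm s(f)+\varepsilon)\cup\bigcup_i\mathrm s(g_i)$. The following are equivalent:*

(i) $z\in Z,\ (\forall i\in I)\ g_i(z)\le0\ \Longrightarrow\ f(z)\ge0$.

(ii) *For each $\varepsilon>0$, $\mathrm{cone}_{n+1}U_\varepsilon$ contains a function with positive infimum.*

(iii) *For each $\varepsilon>0$, the constant $1$ is obtained from positive multiples of members of $U_\varepsilon$ by finitely many convex combinations, passages to minorants in $Q$, and uses of the circumsphere rule.*

**Proof.** Every l.s.c. function $Z\to\mathbb R\cup\{+\infty\}$ is $Q$-convex [16, Example 3.4]. So (i) says that each $U_\varepsilon$ is inconsistent, which is equivalent to (ii) by Theorem 4.1.

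If $U_\varepsilon$ is inconsistent, the positive multiples of its members have supremum $+\infty$. Theorem 5.3, applied to the constant $2$, then gives (iii). Conversely, all the operations in (iii) preserve nonpositivity at a point of $S(U_\varepsilon)$, so (iii) implies inconsistency. □

## 7. Application to Global Optimization

Consider the problem
$$\text{(P)}\qquad\min f(z)\quad\text{subject to}\quad z\in Z,\quad g_i(z)\le0\quad(i\in I).$$
Its Lagrangian dual maximizes $\inf_Z(f+a)$ over nonnegative combinations $a$ of the $g_i$. For Lipschitz data on a compact set, cuts remove the duality gap without any convexity.

**Corollary 7.1.** *Let $Z\subseteq\mathbb R^n$ be compact, and let $f$ and all $g_i$ be Lipschitz on $Z$. Then*
$$\inf\text{(P)}=\sup\Big\{\inf_Z(f+a):\ a\in\mathrm{cone}_{n+1}\big(\{g_i:i\in I\}\cup\{\min_Zf-f\}\big)\Big\},$$
*where $\inf\text{(P)}=+\infty$ if* (P) *is infeasible.*

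**Proof.** The inequality $\ge$ follows from (2.1). For the converse, let $\gamma\le\inf\text{(P)}$ be real and put $h=\gamma-f$. Then $h$ is nonpositive on the feasible set, and $h-\max_Zh=\min_Zf-f$. By Theorem 4.1(b), for each $\varepsilon>0$ some admissible $a$ satisfies $f+a\ge\gamma-\varepsilon$. □

## 8. Conclusion and Open Questions

For a $k$-thin set of bounded l.s.c. functions on a compact space, solvability of inf-$H$-convex systems is characterized by finite derivations using cuts of at most $k$ inequalities. For the class of all Lipschitz systems on a compact metric space, the least such $k$ is determined exactly. Two questions remain.

1. Does a polynomial bound on the number of rounds, as in Theorem 6.4, hold with the optimal number $n+1$ of premises?
2. Theorem 6.4 counts rounds. For fixed $n$, can the total number of cuts also be bounded by a polynomial in $m$, $L$ and $1/\varepsilon$?
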